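# Parameterizing Short Safety Proofs of Parameterized Petri Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Traps, siphons and 1-balanced sets are syntactic certificates for the safety of a Petri net. For a family of nets defined in WS1S, one can decide whether these certificates prove a given WS1S property in every instance. Esparza, Raskin and Welzel proposed to explain a positive answer by finitely many *parameterized* invariants, and gave search procedures for particular architectures. We determine when an explanation exists, taking a parameterized invariant to be an expression $u_0v_1^*u_1\cdots v_k^*u_k$. Assume that the certificates prove the property in every instance. Then either finitely many parameterized invariants prove all instances, or there is $\varepsilon>0$ such that the instances of size $n$ need at least $2^{n^\varepsilon}$ certificates, for all $n$ in an infinite arithmetic progression. So proofs of polynomial length for the individual sizes, however unrelated, can be replaced by one finite proof. The alternative is decidable, the explanation is computable, and $\varepsilon$ cannot be chosen independently of the net. The existence of an explanation remains decidable for every class of invariants given by a length-preserving transducer, although short proofs then no longer guarantee one.

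**Keywords:** parameterized systems, Petri nets, traps, WS1S, proof complexity

## 1. Introduction

A safety proof for a Petri net is often just a list of sets of places. A trap that is initially marked stays marked, a siphon that is initially empty stays empty, and a 1-balanced set that starts with at most one token never holds two. If every unsafe marking contradicts a member of the list, the net is safe. The counterexample-guided (CEGAR) loops of [6, 7] build lists of such invariants one member at a time.

A parameterized Petri net has instances of every size $n$, all described by formulas of WS1S. Bozga *et al.* [2, 3] showed that a single WS1S sentence expresses that every instance has a proof of this kind. The sentence does not exhibit the proofs. Esparza, Raskin and Welzel [9] therefore added a parametrization step to the CEGAR loop, which turns an invariant of one instance into a family of similar invariants. When their loop terminates, it returns finitely many families that explain why the property holds.

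The parametrization step of [9] is designed separately for each architecture, and termination is not guaranteed. When the loop runs forever, the step may be too weak, or there may be no explanation to find. We show that both cases occur already in fully symmetric rings, and that they can be told apart for every parameterized net.

We describe a family of invariants by a *pattern* $u_0v_1^*u_1\cdots v_k^*u_k$, whose letters list the places contributed by each process. A pattern has polynomially many instances of size $n$. So an explanation can only exist if every size has a proof of polynomial length. Our main result is the converse:

> If for every $n$ the instances of size $n$ can be proved safe with polynomially many traps, siphons and 1-balanced sets, then finitely many patterns of such sets prove all instances safe.

The net, its initial markings and the property must be definable in WS1S. Nothing else is assumed about the architecture. The given proofs need not be periodic, and proofs for different sizes need not resemble each other. More precisely, we prove the following.

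- **A gap** (Theorem 5.7). Assume that every instance has a proof. If there is no finite explanation, then for some $\varepsilon>0$ the proofs need at least $2^{n^\varepsilon}$ invariants along an arithmetic progression of sizes. One can decide which case holds, and compute an explanation if one exists. The same holds for the $b$-bounded invariants of [10], for every fixed $b$.
- **A complete loop** (Corollary 5.8). For these invariants, one CEGAR loop finds an explanation exactly when proofs of polynomial length exist, whatever the architecture.
- **Tightness** (Proposition 5.9). For every $d\ge1$ there is a net whose shortest proofs have length $2^{n^{1/d+o(1)}}$.
- **Decidability in general** (Theorem 6.6). The existence of an explanation is decidable for every class of invariants whose refutation relation is regular and length-preserving. This includes the length-preserving regular abstraction frameworks of [5]. In this generality the gap theorem is false (Proposition 6.1).

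The proofs are based on a finite set of *summaries*. A summary records which parts of a refutation can be carried out by an invariant made of a few periodic pieces. If no summary rules out a complete refutation of this form, we obtain an explanation. Otherwise we turn the offending summary into a random counterexample that each single trap, siphon or 1-balanced set refutes only with tiny probability.

**Related work.** The approach of [9] is extended to non-atomic checks in [8]. The papers [5, 10] generalize traps to larger classes of inductive invariants and study the complexity of checking whether *all* invariants of a class prove a property. The learning algorithm of [5] returns a regular set of sufficient invariants, which may have exponentially many members of each size. Generalization from single instances also underlies invisible invariants [15]. To our knowledge, none of this work decides whether finitely many patterns suffice, or relates the question to the length of proofs for single instances.

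Our summaries adapt the stabilization technique of Leung [12] and Simon [18] for the limitedness problem of Hashiguchi [11]. They also resemble the saturation algorithm of Place and Zeitoun [14] for $\Sigma_2$-separation. Our upper bound, like theirs, uses factorization forests [17]. If the period of the patterns is fixed in advance, the existence of an explanation is a limitedness problem. The new difficulties are that the period is unknown, and that the lower bound must hold against arbitrary invariants.

In spirit, the gap theorem is close to Riis's gap for tree resolution [16]. It is also close to the theorem of Barloy *et al.* [1] that arbitrary numerical predicates do not help $\Sigma_2$-formulas to define regular languages with a neutral letter. The idea of placing a factor at a varying offset in each of many blocks appears there. Other gaps for circuits recognizing regular languages are proved in [13]. In our setting the certificates must belong to a prescribed regular set, the invariants of the net, and there is no neutral letter.

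## 2. Preliminaries

**Words and WS1S.** Let $[n]=\{0,\dots,n-1\}$. Positions of words are numbered from $0$. A tuple of subsets of $[n]$ is identified with a word of length $n$. Under this identification WS1S defines exactly the regular languages, the translations are effective, and WS1S is decidable [4].

**Relations.** The binary relations on a finite set $S$ form a monoid $\mathrm{Rel}$ under composition, written $AB$. For $Z\subseteq S$ let
$$A^Z=\{(s,s') : (s,o)\in A\text{ and }(o,s')\in A\text{ for some }o\in Z\}.$$
If $A$ is idempotent, that is, $AA=A$, then
$$A^Z\subseteq A\qquad\text{and}\qquad AA^Z=A^ZA=A^Z. \tag{1}$$
If moreover $Z$ contains every $o$ with $(o,o)\in A$, then $A^Z=A$. Indeed, every pair of $A$ expands into an $A$-chain with more than $|S|$ inner states, and one of these states repeats.

**Factorization forests.** Let $\varphi:\Sigma^+\to G$ be a morphism into a finite semigroup. A *factorization tree* of $w$ is an ordered tree with root $w$, whose leaves are letters and whose inner nodes are the concatenations of their children. Every inner node must either have two children, or have children that all share one idempotent image under $\varphi$. Simon's theorem [17] states that every word has a factorization tree of height at most $9|G|$.

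**Parameterized Petri nets.** We use the model of [9]. A parameterized net consists of a finite set $\mathcal P$ of place names and a WS1S formula. Its instance of size $n\ge1$ has places $\mathcal P\times[n]$, and its transitions are the pairs $t=({}^\bullet t,t^\bullet)$ of sets of places that satisfy the formula. We write $a(i)$ for the place $(a,i)$. Two further WS1S formulas define the initial markings and the safe markings.

Instances are assumed to be 1-bounded, so markings are sets of places. A set of places is a word of length $n$ over $2^{\mathcal P}$. A net is a *fully symmetric ring* if its transitions are obtained by instantiating finitely many rules at all pairs of indices $i,i\oplus1$, where $\oplus$ is addition modulo $n$.

## 3. Proofs and explanations

A set $Q$ of places is

- a *trap* if ${}^\bullet t\cap Q\neq\emptyset$ implies $t^\bullet\cap Q\ne\emptyset$ for every transition $t$;
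- a *siphon* if $t^\bullet\cap Q\neq\emptyset$ implies ${}^\bullet t\cap Q\ne\emptyset$ for every transition $t$;
- *1-balanced* if every transition $t$ satisfies $|{}^\bullet t\cap Q|\ge2$ or $|{}^\bullet t\cap Q|=|t^\bullet\cap Q|$.

An *invariant* is such a set together with its kind. A *counterexample* is a pair $(M_0,M)$ of an initial marking and an unsafe marking of the same size. An invariant $Q$ *refutes* a pair of markings $(M_0,M)$ in the following cases:

| Kind of $Q$ | Condition on $M_0$ | Condition on $M$ |
|---|---|---|
| trap | marks $Q$ | does not mark $Q$ |
| siphon | does not mark $Q$ | marks $Q$ |
| 1-balanced | marks at most one place of $Q$ | marks at least two places of $Q$ |

In each case $M$ is unreachable from $M_0$. Pairs of markings are words over $\Sigma=2^{\mathcal P}\times2^{\mathcal P}$. Invariants are words over an alphabet $\Gamma$ whose letters consist of a kind and a subset of $\mathcal P$. The set of counterexamples and the refutation relation are definable in WS1S, so they are a case of the following notion.

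**Definition 3.1 (Proof problems).** A *proof problem* is a pair of regular languages $L\subseteq\Sigma^+$ and $R\subseteq(\Gamma\times\Sigma)^+$. We say that $x\in\Gamma^n$ *refutes* $w\in\Sigma^n$ if $(x,w)\in R$. A *proof for size $n$* is a set $X\subseteq\Gamma^n$ such that every word of $L\cap\Sigma^n$ is refuted by a member of $X$. We write $\tau(n)$ for the least cardinality of such a proof, with $\tau(n)=\infty$ if there is none.

The monolithic safety check recalled in [9] decides whether $\tau(n)$ is finite for all $n$. If there are several initial markings of size $n$, then $\tau(n)$ measures one proof that serves them all. Allowing only some of the three kinds of invariants also gives a proof problem.

**Definition 3.2 (Explanations).** A *pattern* is an expression $u_0v_1^*u_1\cdots v_k^*u_k$ with $k\ge0$, $u_i\in\Gamma^*$ and $v_i\in\Gamma^+$. Its *instances* are the words it denotes. An *explanation* is a finite set of patterns such that every word of $L$ is refuted by an instance of one of them.

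Some restriction on the families of invariants is necessary, since otherwise "all traps" would count as an explanation. This one is robust. Finite unions of patterns are exactly the regular languages with polynomially many words of each length [19]. So they capture the families described by finitely many WS1S formulas with index parameters, where each choice of $n$ and of the parameters determines at most one invariant.

We may always assume that every instance of an explanation is an invariant. To see this, take a finite monoid recognizing the set of invariants, and choose $\omega\ge1$ such that all its $\omega$-th powers are idempotent. Split each $v^*$ into the cases $v^j$ and $v^{\omega+j}(v^\omega)^*$ for $0\le j<\omega$. All instances of a resulting pattern have the same image in the monoid. So either they are all invariants, or the pattern can be dropped.

**Example 3.3.** A token travels around a ring of gates, with transitions
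$$\{\mathit{tok}(i),\mathit{open}(i)\}\longrightarrow\{\mathit{tok}(i\oplus1),\mathit{open}(i)\}.$$
Initially the token is at index $0$ and an arbitrary set of gates is open. A marking is unsafe if it marks $\mathit{tok}(j)$ but not $\mathit{open}(i)$ for some $i<j$. The traps $\emptyset^*\{\mathit{open}\}\emptyset^*$ and the siphons $\emptyset^*\{\mathit{open}\}\{\mathit{tok}\}^*$ form an explanation. The trap applies if gate $i$ was initially open, and the siphon applies otherwise.

The ring procedures of [9] produce families consisting of the shifts of one set, or of the repetitions of one period. Finitely many such families do not suffice here. Take the counterexample in which only gate $i=\lfloor n/2\rfloor$ is closed, in both markings, and the token has moved to $n-1$.

- A refuting trap contains $\mathit{tok}(0),\dots,\mathit{tok}(i)$ but not $\mathit{tok}(n-1)$.
- A refuting siphon contains $\mathit{tok}(i+1),\dots,\mathit{tok}(n-1)$ but not $\mathit{tok}(0)$.
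- A 1-balanced set contains all token places or none, and so does not refute this pair.

As $n$ grows, the refuting sets have neither bounded size nor bounded period.

We now measure how far a word is from being periodic. For $q\ge1$, a *$q$-piece* is a prefix of $vvv\cdots$ for some $v\in\Gamma^q$. The *$q$-cost* of $x$ is the least number of $q$-pieces whose concatenation is $x$. Cost is subadditive under concatenation, and does not increase when passing to a factor.

**Lemma 3.4.** An explanation exists iff there are $q$ and $K$ such that every word of $L$ is refuted by a word of $q$-cost at most $K$. An explanation can be computed from $q$ and $K$.

*Proof.* Given an explanation, let $q$ be a common multiple of the lengths of its starred words. Its instances then have bounded $q$-cost. Conversely, every word of $q$-cost at most $K$ is an instance of one of the finitely many patterns $v_1^*u_1\cdots v_K^*u_K$ in which $|v_i|=q$ and $u_i$ is a prefix of $v_i$. ∎

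## 4. Constructing explanations

Fix a proof problem $(L,R)$ and a nondeterministic automaton for $R$ with state set $S$. Let $\mathrm{rel}(x,w)$ be the set of pairs $(s,s')$ such that $(x,w)$ labels a path from $s$ to $s'$, and let $\mathrm{rel}(w)=\bigcup_x\mathrm{rel}(x,w)$. Both maps turn concatenation into composition. A relation is *accepting* if it contains a pair of an initial and a final state.

Fix also a morphism $\mu:\Sigma^*\to\mathbb M$ into a finite monoid, such that $\mu(w)$ determines both $\mathrm{rel}(w)$ and whether $w\in L$.

A *$q$-morphism* is a morphism $\varphi$ from $\Sigma^+$ onto a finite semigroup $G$ such that $\varphi(w)$ determines $\mu(w)$ and $|w|\bmod q$. If $g\in G$ is idempotent, then the words of $\varphi^{-1}(g)$ have length divisible by $q$, and we define
$$Z(g)=\{o\in S:\ \exists v\in\Gamma^q\ \ \forall w\in\varphi^{-1}(g):\ (o,o)\in\mathrm{rel}(v^{|w|/q},w)\}.$$
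Intuitively, in a state of $Z(g)$ the automaton can cross any word of image $g$ using a single piece. The set is computable, by finitely many inclusion tests between regular languages.

**Definition 4.1 (Summaries).** The *summaries* of $\varphi$ form the least subset of $G\times\mathrm{Rel}$ that

1. contains $(\varphi(a),\mathrm{rel}(a))$ for every letter $a\in\Sigma$;
2. is closed under componentwise product;
3. contains $(g,A^{Z(g)})$ whenever it contains an idempotent pair $(g,A)$.

A summary $(g,A)$ is an *obstruction* if $\varphi^{-1}(g)\subseteq L$ and $A$ is not accepting.

The summaries can be computed by saturation.

**Proposition 4.2.** If a given $q$-morphism has no obstruction, then an explanation exists and can be computed.

*Proof.* Say that $A$ *fits $w$ at cost $K$* if $(\varphi(w),A)$ is a summary and each pair of $A$ belongs to $\mathrm{rel}(x,w)$ for some $x$ of $q$-cost at most $K$. Letters are fitted at cost $1$. If $A$ and $A'$ fit $w$ and $w'$, then $AA'$ fits $ww'$ at the sum of the two costs.

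We show that every word is fitted at a cost bounded by a computable constant. This suffices: if $w\in L$, then a relation fitting $w$ is accepting, because there is no obstruction, and Lemma 3.4 applies.

By Simon's theorem, it is enough to bound the cost of a node of a factorization tree in terms of a bound $K$ for its children. For binary nodes the bound is $2K$. So let the children $w_1,\dots,w_k$ all have the same idempotent image $g$, and let $A_1,\dots,A_k$ fit them at cost $K$.

The *value* of a nonempty interval of indices is the product of its relations. By Ramsey's theorem there is a computable $c$ such that any $c$ consecutive indices contain an interval of idempotent value. Call an interval *short* if it has at most $c$ indices. We prove the following claim by induction on $t$.

*If the short intervals have at most $t$ distinct idempotent values, then $w_1\cdots w_k$ is fitted at cost $(t+1)(2cK+1)$.*

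If $k<c$, take the product of the $A_i$. Otherwise choose an interval $I$ among the first $c$ indices with an idempotent value $A$. Among the short intervals of value $A$, choose one, $J$, with the largest right end $b$. We fit $w_1\cdots w_b$ at cost $2cK+1$.

If $I$ and $J$ overlap, then $b\le2c$ and the product suffices. Otherwise write $w_1\cdots w_b=y\,w_I\,z\,w_J$, where $w_I$ and $w_J$ are the factors given by $I$ and $J$. The pair $(g,A)$ is an idempotent summary, so $(g,A^{Z(g)})$ is a summary, and $\varphi(w_Izw_J)=g$.

Let $(s,s')\in A^{Z(g)}$, with intermediate state $o\in Z(g)$. We can go from $s$ to $o$ over $w_I$ at cost $|I|K$, and from $o$ to $s'$ over $w_J$ at cost $cK$. The word $z$ is empty or has image $g$, so we can go from $o$ to $o$ over $z$ at cost at most $1$. Hence $A^{Z(g)}$ fits $w_Izw_J$ at cost $|I|K+1+cK$. The word $y$ consists of at most $c-|I|$ children, which gives the total $2cK+1$.

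No short interval to the right of $b$ has value $A$. So the induction hypothesis applies to the remaining children, if there are any, and the claim follows. Since $t\le|\mathrm{Rel}|$, the proof is complete. ∎

## 5. The gap for traps, siphons and 1-balanced sets

An obstruction only concerns invariants of one period $q$. We now show that for the classical invariants, and a suitable $q$-morphism, it rules out short proofs altogether.

### 5.1. From invariants to boxes

A *box* is a set of words of the form $C_0C_1\cdots C_{n-1}$ with $C_i\subseteq\Sigma$.

**Definition 5.1.** A proof problem is *clausal* if there is a polynomial $f$ such that, for every $x\in\Gamma^n$, the set of words refuted by $x$ is a union of at most $f(n)$ boxes.

The $b$-bounded invariants of [10] give a further example. There, a counterexample is a pair of an initial and an unsafe configuration of a length-preserving regular transition system. It is refuted by an inductive CNF formula with at most $b$ clauses that holds in the first configuration and fails in the second. For fixed $b$, this relation is regular [10].

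**Lemma 5.2.** The proof problems given by any selection among traps, siphons and 1-balanced sets are clausal. So are those given by $b$-bounded invariants, for fixed $b$.

*Proof.* A conjunction of conditions, each concerning a single index, defines a box. The pairs refuted by a trap $Q$ are a union of such conjunctions, one for each choice of a place in $Q\cap M_0$. For a siphon, choose a place in $Q\cap M$. For a 1-balanced set, choose the set $Q\cap M_0$, which has at most one element, and two places in $Q\cap M$. For a formula with $b$ clauses, choose in each clause a literal that holds in the first configuration, and choose one clause that fails in the second. In every case there are polynomially many choices. ∎

Call a proof problem *rectangular* if there are a regular language $T\subseteq\Gamma^+$ and sets $C(\gamma)\subseteq\Sigma$, for $\gamma\in\Gamma$, such that $x$ refutes $w$ iff $x\in T$ and $w_i\in C(x_i)$ for all $i$.

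**Lemma 5.3.** From a clausal proof problem one can compute a rectangular one whose proof length $\tau'$ satisfies $\tau(n)\le\tau'(n)\le f(n)\tau(n)$ for a polynomial $f$. Every explanation of the new problem projects to an explanation of the old one.

*Proof.* Use the alphabet $\Gamma\times2^\Sigma$, and let $C$ be the second projection. Let $T$ consist of the words $(x_0,C_0)\cdots(x_{n-1},C_{n-1})$ such that $x$ refutes every word of $C_0\cdots C_{n-1}$. This condition is definable in WS1S. Projection to $\Gamma$ maps proofs to proofs and explanations to explanations. Conversely, each member of an old proof can be replaced by at most $f(n)$ words of $T$. ∎

### 5.2. Random counterexamples

Fix a rectangular problem and an automaton for $T$ with state set $S$. A path of this automaton with label $x$ *covers* a word $w$ of the same length if $w_i\in C(x_i)$ for all $i$. We use the induced automaton for $R$. Thus $(s,s')\in\mathrm{rel}(x,w)$ iff $x$ labels a path from $s$ to $s'$ that covers $w$. Put
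$$p=|\mathbb M|!,\qquad q=p\cdot|S|!,\qquad \mathrm{fold}(w)=\{(i\bmod p,\ w_i): i<|w|\}.$$
The fold records which letters occur in each residue class. Since $p$ divides $q$, the map
$$\varphi(w)=(\mu(w),\ |w|\bmod q,\ \mathrm{fold}(w))$$
is a $q$-morphism. Given a fold $F$, a path with label $x$ is *robust at position $i$* if $a\in C(x_i)$ for all $(i\bmod p,a)\in F$.

**Lemma 5.4.**

1. If $|w|\ge p$, then for every $j\ge0$ there is a word $w'$ of length $|w|+jp$ with $\mu(w')=\mu(w)$ and $\mathrm{fold}(w')\supseteq\mathrm{fold}(w)$.
2. Let $g$ be idempotent with fold $F$. If some path from $o$ to $o$ of length $jp$, with $1\le j\le|S|$, is robust at all its positions, then $o\in Z(g)$.

*Proof.* (1) Two distinct prefixes $u$ and $uy$ of $w$, both of length at most $|\mathbb M|$, have the same image under $\mu$. Then $|y|$ divides $p$. Insert $jp/|y|$ copies of $y$ after $u$. This preserves $\mu$ and moves every old letter by $0$ or $jp$ positions.

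(2) Since $jp$ divides $q$, repeating the path gives a robust closed path with a label $v$ of length $q$. Its repetitions cover every word of $\varphi^{-1}(g)$. ∎

All random words below have a fixed length. Given $N$, a random word $W$ *enforces* a relation $A$ if every path from $s$ to $s'$ with $(s,s')\notin A$ covers $W$ with probability at most $2^{-N}$. We use three simple facts.

- A fixed word $w$ enforces $\mathrm{rel}(w)$.
- If $W$ and $W'$ enforce $A$ and $A'$, then $WW'$ enforces $AA'$. Indeed, split a path from $s$ to $s'$ at the state $o$ between the two words. If $(s,s')\notin AA'$, then $(s,o)\notin A$ or $(o,s')\notin A'$.
- A mixture of random words of one length, all enforcing $A$, enforces $A$.

Let $(g,A)$ be a summary with $g=(m,r,F)$. Call it *hard* if there is $d\ge1$ such that, for all $N\ge2$ and all $n\ge N^d$ with $n\equiv r\pmod p$, some random word $W$ of length $n$ enforces $A$ and always satisfies
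$$\mu(W)=m\qquad\text{and}\qquad\mathrm{fold}(W)\supseteq F. \tag{2}$$
Observe that *every* sufficiently large length in the residue class is required. This freedom lets us move factors around in the next proof.

**Lemma 5.5.** If $(g,A)$ is idempotent and hard, then $(g,A^{Z(g)})$ is hard.

*Proof.* Write $Z=Z(g)$ and $\sigma=|S|$. Since $g$ is idempotent, $g=(m,0,F)$. Let $d$ witness that $(g,A)$ is hard, fix $N\ge2$, and put $\ell=pN^d$. For every multiple $j\ge\ell$ of $p$, there is a random word $W_j$ of length $j$ that enforces $A$ and satisfies (2).

*One round.* Let $\lambda=4\ell+\sigma p$. There are $b=N^d+\sigma$ multiples of $p$ in the interval $[\ell,\,2\ell+\sigma p)$. Choose one of them, $j$, uniformly at random, and let
$$U=W_j\;W_\ell\;W_{\lambda-\ell-j},$$
with independent samples for the three factors. The last factor is defined because $\lambda-\ell-j>\ell$. The word $U$ has length $\lambda$. By idempotency, it satisfies (2) and enforces $A$.

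Let $\pi$ be a path of length $\lambda$ from $s$ to $s'$, with label $x$ and $(s,s')\notin A^Z$. We claim that
$$\Pr[\pi\text{ does not cover }U]\ \ge\ \frac1{2b}. \tag{3}$$

Suppose first that $\pi$ is not robust at some position $i\in[2\ell,\,2\ell+\sigma p)$. Choose $(i\bmod p,a)\in F$ with $a\notin C(x_i)$. By (2), every outcome of the middle factor has the letter $a$ at some position $i'<\ell$ with $i'\equiv i\pmod p$. The number $i-i'$ is one of the $b$ possible values of $j$, and $j$ is independent of the middle factor. So with probability at least $1/b$ the letter of $U$ at position $i$ is $a$, and then $\pi$ does not cover $U$.

Suppose now that $\pi$ is robust at all these positions. Consider the states of $\pi$ after $2\ell,\,2\ell+p,\dots,2\ell+\sigma p$ steps. Two of them are equal, say to $o$. Let the earlier occurrence be after $j_0$ steps. By Lemma 5.4(2) we have $o\in Z$, and so $(s,o)\notin A$ or $(o,s')\notin A$. With probability $1/b$ we have $j=j_0$. Given this event, both the first $j_0$ letters of $U$ and the remaining letters enforce $A$. So $\pi$ covers $U$ with conditional probability at most $2^{-N}\le1/2$. This proves (3).

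*Many rounds.* Let $t=2bN$, and let $n\ge t\lambda+\ell$ be a multiple of $p$. Put
$$W=U_1\cdots U_t\;W_{n-t\lambda},$$
where the $U_i$ are independent copies of $U$. Then $W$ satisfies (2). Take a path of length $n$ whose pair of end states is not in $A^Z$. Cut it into $t+1$ subpaths matching the factors of $W$. The cutting positions do not depend on any random choice.

If the end states of some subpath form a pair outside $A$, then the path covers $W$ with probability at most $2^{-N}$. Otherwise all these pairs belong to $A$, and by (1) none belongs to $A^Z$. By (3) and independence, the path then covers $W$ with probability at most
$$\left(1-\frac1{2b}\right)^{2bN}\le2^{-N}.$$
So $W$ enforces $A^Z$. Finally, $t\lambda+\ell$ is a polynomial in $N$, and so is at most $N^{d'}$ for some $d'$ and all $N\ge2$. ∎

**Proposition 5.6.** Every summary is hard or has the form $(\varphi(w),\mathrm{rel}(w))$ for a word $w$.

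*Proof.* Call summaries of the second form *plain*. We use induction on Definition 4.1. The summaries of letters are plain, and products of plain summaries are plain.

A product with at least one hard factor is hard. Indeed, concatenate the two random words, using the fixed word $w$ for a factor that is only plain. Their lengths have the prescribed residues modulo $p$, so (2) is preserved. Varying the length of a hard factor gives every total length in the right residue class above a polynomial in $N$.

A plain idempotent summary comes from a word whose length is a positive multiple of $q$. It is hard by Lemma 5.4(1), because $\mu(w)$ determines $\mathrm{rel}(w)$. So rule 3 is only applied to hard summaries, and Lemma 5.5 completes the induction. ∎

**Theorem 5.7 (Gap theorem).** Consider a clausal proof problem in which $\tau(n)$ is finite for every $n$. Exactly one of the following holds.

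1. There is an explanation, and $\tau$ is bounded by a polynomial.
2. There are $\varepsilon>0$ and an infinite arithmetic progression on which $\tau(n)\ge2^{n^\varepsilon}$.

One can decide which case holds, and in the first case compute an explanation.

*Proof.* The cases exclude each other. Pass to the rectangular problem of Lemma 5.3, and compute the summaries of the morphism $\varphi$ above. If there is no obstruction, Proposition 4.2 gives an explanation. A pattern with $k$ stars has at most $(n+1)^k$ instances of length $n$, so case 1 holds.

Now let $(g,A)$ be an obstruction, with $g=(m,r,F)$. If it had the form $(\varphi(w),\mathrm{rel}(w))$, then $w$ would be a word of $L$ that nothing refutes, contrary to the assumption. So it is hard, say with exponent $d$.

Let $n\ge2^d$ satisfy $n\equiv r\pmod p$, and put $N=\lfloor n^{1/d}\rfloor$. The corresponding random word $W$ always belongs to $L$. Every word of $T$ labels a path from an initial to a final state, and this pair of states is not in $A$. So every word of $T$ refutes $W$ with probability at most $2^{-N}$. The union bound gives $\tau'(n)\ge2^N$, and therefore
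$$\tau(n)\ \ge\ 2^{\lfloor n^{1/d}\rfloor}/f(n).$$
For all large $n$ in the residue class, this is at least $2^{n^{1/(2d)}}$. ∎

By Lemma 5.2, the theorem applies to every parameterized Petri net whose traps, siphons and 1-balanced sets prove the property in all instances.

*Remark.* The families that [9] computes for crowds are closed under permutations of the processes. They can have exponentially many members, and then they are not finite unions of patterns. However, if the net and the set of counterexamples are invariant under permutations, one can restrict $L$ to words whose letters are sorted. There are polynomially many such words of each length. So Theorem 5.7 gives an explanation up to symmetry whenever the monolithic check succeeds.

### 5.3. A CEGAR loop for all architectures

The following loop maintains a finite set $E$ of patterns, initially empty.

1. Ask a WS1S-checker for a word $w\in L$ that no instance of $E$ refutes. If there is none, return $E$.
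2. If nothing refutes $w$, report failure.
3. Among the patterns having an instance that refutes $w$, add one with the fewest letters to $E$, and go to step 1.

**Corollary 5.8.** For a clausal proof problem, the loop returns an explanation iff $\tau$ is bounded by a polynomial. This is independent of the counterexamples chosen.

*Proof.* A returned explanation gives a polynomial bound. Conversely, if $\tau$ is polynomially bounded, then step 2 never fails, and Theorem 5.7 gives an explanation. Suppose its patterns have at most $K$ letters. Then step 3 only adds patterns with at most $K$ letters. There are finitely many of these, and each iteration adds a new one. ∎

### 5.4. The gap is tight

**Proposition 5.9.** Let $\tau$ count traps, siphons and 1-balanced sets.

1. There are a 1-bounded fully symmetric ring and a property with $\tau(n)=2^n$.
2. For every $d\ge1$ there are a 1-bounded parameterized Petri net and a property with
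$$2^{\lfloor n^{1/d}\rfloor-1}\ \le\ \tau(n)\ \le\ 2^{O(n^{1/d}\log(n+1))}.$$

*Proof.* We first allow only traps, and then make the other two kinds useless.

(1) Take the transitions $\{a(i),b(i)\}\to\{a(i\oplus1),b(i\oplus1)\}$ and the initial marking $\{a(0),b(0)\}$. A marking is unsafe if it marks exactly one place of every index. A nonempty set is a trap iff it contains a place of every index. So each of the $2^n$ unsafe markings is refuted by its complement and by no other trap.

(2) Let $\Lambda=\{1,\dots,d\}\times\{0,1\}$, and call the components of a letter its *level* and its *bit*. Deleting the positions of level greater than $j$ cuts a word $w\in\Lambda^n$ into intervals, possibly empty, which we call its *$j$-segments*. For a $j$-segment $I$, let $B(w,j,I)$ be the box of words that

- have level greater than $j$ at the positions adjacent to $I$;
- agree with $w$ at the positions of $I$ where $w$ has level $j$;
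- have level less than $j$ at the other positions of $I$.

This box contains $w$ and is a proper subset of $\Lambda^n$. We estimate how many such boxes are needed to cover $\Lambda^n$.

Every word has, for some $j$, a $j$-segment with at most $n^{1/d}$ letters of level $j$. Otherwise, by induction on $j$, all $j$-segments would be longer than $n^{j/d}$, which is impossible for $j=d$. So $d(n+1)^2(2n+1)^{n^{1/d}}$ boxes suffice.

For the lower bound put $r=\lfloor n^{1/d}\rfloor-1$. Define sequences of levels by letting $y_0$ be empty and $y_j=(y_{j-1}\,j)^r\,y_{j-1}$. Extend $y_d$, which has length $(r+1)^d-1$, to length $n$ with positions of level $1$. Every $j$-segment now has at least $r$ positions of level $j$. If the bits are chosen uniformly at random, each box contains the resulting word with probability at most $2^{-r}$. So at least $2^r$ boxes are needed.

We realize the boxes as traps. Let $\mathcal P=\Lambda\cup\{z\}$. For each of the boxes $C_0\cdots C_{n-1}$, form the nonempty set $\{a(i):a\in\Lambda\setminus C_i\}$. These sets form a WS1S-definable family $\mathcal Q$. The net has a transition $\{u,z(0)\}\to Y$ for every $u\in\Lambda\times[n]$ and every $Y\subseteq\Lambda\times[n]$ that meets all members of $\mathcal Q$ containing $u$.

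Unions of members of $\mathcal Q$ are traps. Conversely, suppose that $Q\subseteq\Lambda\times[n]$ is not such a union. Then some $u\in Q$ lies in no member contained in $Q$. The transition with this $u$ and $Y=(\Lambda\times[n])\setminus Q$ shows that $Q$ is not a trap.

The initial marking is $\Lambda\times[n]$. It enables no transition, so the net is 1-bounded. The unsafe markings mark all places $z(i)$ and exactly one further place of each index. They correspond to the words of $\Lambda^n$. A refuting trap avoids the places $z(i)$, so it is a nonempty union of members of $\mathcal Q$. It can be replaced by any one of these members, and a member refutes exactly the words of its box. Hence $\tau(n)$ is the covering number estimated above.

*The other two kinds.* In both nets add place names $c,c',e,e'$. For every index $i$ and every old place name $a$, add the transitions
$$\{c(i)\}\to\{c'(i)\},\qquad\{c'(i)\}\to\{c(i)\},\qquad\{c(i),c'(i)\}\to\{c(i),c'(i),a(i)\},$$
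and the same transitions for $e,e'$. Let initial and unsafe markings mark all $c(i),e(i)$ and no $c'(i),e'(i)$. The third kind of transition is never enabled. So 1-boundedness is preserved, as is the ring structure in (1).

A refuting trap contains no new place, so the refuting traps are unchanged. An initially empty siphon contains no new place, and hence no old place either. A 1-balanced set containing an old place $a(i)$ must contain $c(i),c'(i),e(i),e'(i)$, and so holds at least two tokens initially. A 1-balanced set without old places holds equally many tokens in both markings of a counterexample. So only traps refute counterexamples. ∎

## 6. Arbitrary regular classes of invariants

We now drop the assumption that the problem is clausal. General proof problems include place invariants modulo a fixed number. They also include every regular abstraction framework of [5] whose transition relation and interpretation are length-preserving. In that case $x$ refutes a pair of configurations if it is an inductive constraint satisfied by the first but not by the second.

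**Proposition 6.1.** There is a proof problem with $\tau(n)=O(n^3)$ and no explanation.

*Proof.* Let $\Sigma=\{0,1\}^2\cup\{\#\}$ and $L=\Sigma^+$. The letters $\#$ cut a word into *blocks*, possibly empty. There are two kinds of invariants. A *local* invariant spells out one block and its delimiters and is blank elsewhere. It refutes the words having that block at that position. A *global* invariant is a word $x\in\{0,1\}^n$. It refutes $w$ if in every block it differs somewhere from the first component of $w$. This refutation relation is regular.

Let $t=\lceil\log_2(n+1)\rceil+1$. The words with a block shorter than $t$ are refuted by $O(n^3)$ local invariants. Each remaining word is refuted by a uniformly random global invariant with probability at least $1-(n+1)2^{-t}\ge1/2$. Since $5^n2^{-3n}<1$, some $3n$ global invariants refute them all.

Given $q$ and $K$, choose a word $z\in\{0,1\}^*$ of $q$-cost greater than $K$ with $|z|\equiv-1\pmod q$. It exists by counting. For $v\in\{0,1\}^q$, let $y_v$ be the block whose first component is a prefix of $vv\cdots$ and whose second component is $z$. Concatenate all words $y_v\#$, repeat the result $K$ times, and delete the last $\#$.

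A local invariant refuting this word spells out $z$, and so has cost greater than $K$. A global invariant of cost at most $K$ is a single piece over one of the $K$ repetitions. It therefore agrees with the first component of some block $y_v$ and does not refute the word. By Lemma 3.4 there is no explanation. ∎

So the random counterexamples of Section 5 are not available, and we have no period to start from. We treat all periods at once, by a WS1S formula with free variable $q$. The formula cannot mention all $|\Gamma|^q$ periodic words simultaneously. We show that it is enough to follow boundedly many of them at a time.

We use $S$, $\mu$ and $\mathbb M$ as in Section 4. For $v\in\Gamma^q$, $i\in[q]$ and $w\in\Sigma^+$, let
$$h(v,i,w)=\mathrm{rel}(x,w),\qquad\text{where } x_j=v_{(i+j)\bmod q}\text{ for all }j<|w|.$$
For a tuple $\bar v$ of $k\ge0$ words of $\Gamma^q$, define $h(\bar v,i,w)\in\mathrm{Rel}^k$ componentwise. A *label* for $\bar v$ is an element $(m,A,\bar H)$ of the finite monoid $\mathbb M\times\mathrm{Rel}\times\mathrm{Rel}^k$. This monoid does not depend on $q$.

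**Definition 6.2.** Fix $q$. The predicates $D_j(\bar v;\,i,i';\,m,A,\bar H)$, for $j\ge0$ and $i,i'\in[q]$, are the least ones satisfying the following rules.

1. $D_j(\bar v;\ i,(i+1)\bmod q;\ \mu(a),\mathrm{rel}(a),h(\bar v,i,a))$ holds for every $a\in\Sigma$.
2. If $D_j(\bar v;i,i';\alpha)$ and $D_j(\bar v;i',i'';\beta)$ hold for labels $\alpha,\beta$, then $D_j(\bar v;i,i'';\alpha\beta)$ holds.
3. Let $j\ge1$, let $(m,A,\bar H)$ be idempotent, and let $Z\subseteq S$. Suppose that for every $v\in\Gamma^q$ there is an idempotent relation $H_v$ such that
$$D_{j-1}\big((\bar v,v);\ i,i;\ m,A,(\bar H,H_v)\big)\qquad\text{and}\qquad\{o:(o,o)\in H_v\}\subseteq Z.$$
Then $D_j(\bar v;\,i,i;\,m,A^Z,\bar H)$ holds.

By induction on $j$, the predicate $D_j$ implies $D_{j+1}$.

**Lemma 6.3.** Suppose that $D_j(\bar v;i,i';m,A,\bar H)$ holds. Then for every $K\ge1$ there is $w\in\Sigma^+$ such that
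$$|w|\equiv i'-i\pmod q,\qquad\mu(w)=m,\qquad h(\bar v,i,w)=\bar H,$$
and $\mathrm{rel}(x,w)\subseteq A$ for every $x\in\Gamma^{|w|}$ of $q$-cost at most $K$.

*Proof.* We use induction on the derivation. For rule 1 take the letter. For rule 2 concatenate the two words, and recall that the factors of $x$ also have cost at most $K$.

For rule 3, let $w_v$ be the word obtained from the premise for $v$. Since $H_v=h(v,i,w_v)$ is the relation of a single piece, we have $H_v\subseteq A$. Since $H_v$ is idempotent and $Z$ contains every $o$ with $(o,o)\in H_v$, we get
$$H_v=H_v^Z\subseteq A^Z.$$

Let $y$ be the concatenation of the words $w_v$ over all $v\in\Gamma^q$, and let $w=y^K$. All $w_v$ have length divisible by $q$, so the three displayed conditions follow from idempotency.

Let $x$ have cost at most $K$. Then one of the $K$ copies of $y$ lies under a single piece of $x$. Over this copy, $x$ repeats some $v\in\Gamma^q$, starting from position $i$ of $v$. The factor $w_v$ of this copy therefore contributes the relation $H_v\subseteq A^Z$. Every other factor contributes a subset of $A$. By (1), $\mathrm{rel}(x,w)\subseteq A^Z$. ∎

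Let $\psi_q(w)$ consist of $\mu(w)$, $|w|\bmod q$, and all relations $h(v,i,w)$. Since
$$h(v,i,ww')=h(v,i,w)\;h(v,(i+|w|)\bmod q,w'),$$
the map $\psi_q$ is a $q$-morphism. Put $\rho=|\mathrm{Rel}|$. The next lemma shows that $\rho$ nested uses of rule 3 suffice, whatever the value of $q$.

**Lemma 6.4.** Let $(g,A)$ be a summary of $\psi_q$, and let $\psi_q(w)=g$. Then for all tuples $\bar v$ and all $i\in[q]$,
$$D_\rho\big(\bar v;\ i,(i+|w|)\bmod q;\ \mu(w),A,h(\bar v,i,w)\big).$$

*Proof.* Let $\delta(A)\le\rho$ be the number of relations that are not of the form $BAB'$. Clearly $\delta(AA')\ge\max(\delta(A),\delta(A'))$.

We claim that $\delta(A^Z)>\delta(A)$ whenever $A$ is idempotent and $A^Z\neq A$. By (1), every relation of the form $BA^ZB'$ also has the form $B_1AB_2$. So it suffices to show that $A$ is not of the form $BA^ZB'$. Suppose that it is. Then $(ABA)\,A^Z\,(AB'A)=A$ in the finite monoid $A\cdot\mathrm{Rel}\cdot A$, whose identity is $A$. Factors of the identity in a finite monoid are invertible, so some positive power of $A^Z$ equals $A$. But by (1) all positive powers of $A^Z$ are contained in $A^Z\subsetneq A$. This proves the claim.

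We now prove the lemma with $\delta(A)$ in place of $\rho$. We use induction on Definition 4.1, for all tuples $\bar v$ and all $i$ simultaneously. Letters and products are handled by rules 1 and 2, together with the monotonicity of $D_j$ in $j$.

Consider $(g,A^{Z(g)})$, obtained from an idempotent summary $(g,A)$. If $A^{Z(g)}=A$, there is nothing to prove. Otherwise put $H_v=h(v,i,w)$ for each $v\in\Gamma^q$. Since $g$ is idempotent, $q$ divides $|w|$, and both $H_v$ and the label $(\mu(w),A,h(\bar v,i,w))$ are idempotent. The relation $H_v$ is the same for all words of image $g$. So $(o,o)\in H_v$ implies $o\in Z(g)$, as witnessed by the rotation of $v$ by $i$ positions.

The induction hypothesis for $(g,A)$, applied to the longer tuple $(\bar v,v)$, gives the premise of rule 3 at level $\delta(A)$. The conclusion therefore holds at level $\delta(A)+1\le\delta(A^{Z(g)})$. ∎

**Lemma 6.5.** For all $j$ and $k$ and every label $\alpha$ for $k$-tuples, one can construct a WS1S formula expressing $D_j(\bar v;i,i';\alpha)$. Its free variables are $q$, $i$, $i'$, and set variables encoding $\bar v$.

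*Proof.* We use induction on $j$, for all $k$ simultaneously. Call a triple $(i,i',\alpha)$ *basic* if it is a conclusion of rule 1 or rule 3. Rule 1 only inspects position $i$ of $\bar v$. The premise of rule 3 is a universal quantification over the sets encoding $v$, followed by a finite disjunction of formulas for $j-1$ and $k+1$. There are finitely many choices of $A$ and $Z$. So the basic triples are definable.

Now $D_j(\bar v;i,i';\alpha)$ holds iff some nonempty chain of basic triples leads from $i$ to $i'$ and the product of its labels is $\alpha$. To express this, quantify over sets $X_\beta\subseteq[q]$, one for each label $\beta$. Require $i'\in X_\alpha$ whenever the sets satisfy two conditions:

- $l\in X_\beta$ for every basic triple $(i,l,\beta)$;
- if $l\in X_\beta$ and $(l,l',\beta')$ is basic, then $l'\in X_{\beta\beta'}$. ∎

**Theorem 6.6.** It is decidable whether a given proof problem has an explanation. If it has one, then an explanation can be computed.

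*Proof.* Let $\Theta(q)$ state that $D_\rho((\,);\,0,i';\,m,A,(\,))$ holds for the empty tuple, for some $i'\in[q]$, some $m\in\mu(L)$, and some relation $A$ that is not accepting. By Lemma 6.5, $\Theta$ is expressible in WS1S.

If $\Theta(q)$ holds, then Lemma 6.3 gives, for every $K$, a word of $L$ that no word of $q$-cost at most $K$ refutes. So if $\Theta(q)$ holds for all $q\ge1$, there is no explanation, by Lemma 3.4.

If $\Theta(q)$ fails for some $q\ge1$, then $\psi_q$ has no obstruction, by Lemma 6.4, and Proposition 4.2 computes an explanation. It remains to decide the sentence $\exists q\ge1:\neg\Theta(q)$ and, if it is true, to search for such a $q$. ∎

## 7. Conclusion

For parameterized Petri nets defined in WS1S, the only obstacle to explaining a proof by finitely many patterns of traps, siphons and 1-balanced sets is the length of the proofs for the individual sizes. If these are short, an explanation exists and can be computed. If they are not, they are of at least stretched-exponential length for a positive fraction of all sizes. In that case every CEGAR loop that adds one such invariant per iteration needs that many iterations on these sizes. For arbitrary length-preserving regular classes of invariants the connection with proof length is lost, but the existence of an explanation can still be decided.

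**Future work.** We have not optimized the decision procedures, and the periods and costs they produce are very large. Their exact complexity is open, and the loop of Section 5.3 has not been evaluated experimentally. Our results do not cover tree architectures, or the generalized nets of [9] whose places have two indices. It would also be interesting to know whether the gap persists when there are exponentially many initial markings of each size and each of them may have its own proof.
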